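\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\cd}{\text{ :- }}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\atoms}{\mathsf{atoms}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\osubw}{\omega\text{-}\mathsf{subw}}
\newcommand{\mm}{\mathsf{MM}}
\newcommand{\cred}{\mathsf{cr}}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}

\title{A Short Proof of Boolean Query Evaluation\\ in $\omega$-Submodular Width Time}
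\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can a fixed Boolean conjunctive query $Q$ be answered on a database of size $N$, if $n\times n$ matrices can be multiplied in time $O(n^\omega)$? For rational $\omega\in[2,3]$, Abo Khamis, Hu, and Suciu proved the bound $O(N^{\osubw(Q)}\log^2N)$, where $\osubw(Q)$ is the $\omega$-submodular width. Their proof turns dual solutions of linear programs into proof sequences, and proof sequences into algorithms.

We give a short, self-contained proof that uses neither duality nor proof sequences. A single loop assigns weights to partial tuples. Along every satisfying assignment, the negative logarithms of the normalized weights form a polymatroid up to an additive constant, so the definition of the width directly supplies a cheap plan for that assignment. The bound also improves. With unit-cost dictionary operations, we obtain $O(N^{\osubw(Q)})$ for $\omega>2$ and $O(N^{\osubw(Q)}\log N)$ for $\omega=2$.
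\end{abstract}

\section{Introduction}

A \emph{Boolean conjunctive query}, or \emph{query} for short, has the form
\begin{equation}
Q()\cd\bigwedge_{R(S)\in\atoms(Q)}R(S),
\label{eq:bcq}
\end{equation}
where each $S$ is a set of variables and each $R$ is a finite relation over $S$. The task is to decide whether the query has a \emph{witness}, that is, an assignment to its variables that satisfies every atom. We work in data complexity: hidden constants may depend on $Q$, and $N$ denotes the total number of input tuples.

The subject of this paper is the main theorem of Abo Khamis, Hu, and Suciu~\cite[Theorem~7.1]{AHS}. It states that, for a rational matrix multiplication exponent $\omega$, every query can be answered in time $O(N^{\osubw(Q)}\log^2N)$. We give a simpler proof of it.

\subsection{Background}

\paragraph{Combinatorial algorithms.}
Marx~\cite{Marx} introduced the submodular width $\subw(Q)$. The PANDA algorithm~\cite{PANDA} attains this exponent up to a polylogarithmic factor, which PANDAExpress~\cite{Express} reduces to $\log N$. Both algorithms follow a step-by-step proof of an information inequality. The recent algorithms Jaguar~\cite{Jaguar} and Guanaco~\cite{Guanaco} avoid such proofs and are simpler, but their exponent is $\subw(Q)+\epsilon$.

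\paragraph{Algorithms with matrix multiplication.}
Fast matrix multiplication can beat the submodular width, as it does for triangles~\cite{AYZ}. The $\omega$-submodular width~\cite{AHS} extends this gain to a general framework. To our knowledge, the only earlier proof that this width can be attained is the one in~\cite{AHS}. It expands the width into a family of linear programs and extracts an integral inequality from the dual of each. It then proves a reset lemma and a proof sequence theorem for these inequalities, uses them to evaluate generalized disjunctive Datalog rules, and assembles the outputs into plans by means of target selectors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Algorithm}&\textbf{Runtime}&\textbf{Uses proof sequences}\\\hline
PANDAExpress~\cite{Express}&$O(N^{\subw(Q)}\log N)$&yes\\
Jaguar~\cite{Jaguar}, Guanaco~\cite{Guanaco}&$O(N^{\subw(Q)+\epsilon})$&no\\
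Abo Khamis, Hu, and Suciu~\cite{AHS}&$O(N^{\osubw(Q)}\log^2N)$&yes\\\hline
This paper, $\omega>2$&$O(N^{\osubw(Q)})$&no\\
This paper, $\omega=2$&$O(N^{\osubw(Q)}\log N)$&no\\\hline
\end{tabular}
\caption{Bounds for a fixed Boolean query. Here $\omega$ is rational and dictionary operations have unit cost.}
\label{tab:results}
\end{table}

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item We prove the theorem of~\cite{AHS} from three elementary lemmas. The proof takes the definition of the width from~\cite{AHS} and invokes none of the results of that paper.
\item The new ingredient is Lemma~\ref{lem:weights}. Given a budget $B\ge N$, it computes in time $O(B)$ one weighting of partial tuples that obeys multiplicative forms of monotonicity and submodularity up to a \emph{constant} factor. This weighting serves all witnesses and all plans at once.
\item We obtain the runtimes in Table~\ref{tab:results}, for rational $\omega$ and unit-cost dictionaries. With deterministic search trees in place of such dictionaries, the runtime is still $O(N^{\osubw(Q)}\log^2N)$.
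\end{itemize}

Several ideas come from earlier work: weighted tuples from~\cite{Express}, the repair of an approximate polymatroid from~\cite{Marx}, and the bucketing of matrix products from~\cite{AHS}. Section~\ref{sec:related} describes these debts.

\subsection{Paper Outline}

Section~\ref{sec:overview} illustrates the approach on the triangle query, and Section~\ref{sec:prelims} gives the definitions. Section~\ref{sec:algo} contains the algorithm and the complete proof. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Overview}
\label{sec:overview}

This section is informal and ignores constant factors. Let $B$ be our time budget. We give each partial tuple $u$ a weight $p(u)\ge1$, and we store only the tuples of weight greater than $1$. We want three properties:
\begin{itemize}[leftmargin=*]
\item The empty tuple has weight about $B$, and each input tuple has weight at least about $B/N$.
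\item The stored extensions of a tuple have total weight at most about the weight of that tuple.
\item Tuples $u,v$ that agree on their common variables satisfy $p(u\cup v)\gtrsim p(u)p(v)/p(u\cap v)$.
\end{itemize}

To see how such weights are used, consider
\[
Q_\triangle()\cd R_1(X,Y)\wedge R_2(Y,Z)\wedge R_3(X,Z),
\]
and let $\Delta=B/N$. A triangle $xyz$ satisfies $p(xyz)\gtrsim p(xy)p(xz)/p(x)\gtrsim\Delta^2/p(x)$. So either the triangle is stored, or $p(x)\gtrsim\Delta^2$, and the same holds for $y$ and $z$. Stored triangles are found by a scan. Only $O(B/\Delta^2)=O(N^2/B)$ values have weight $\gtrsim\Delta^2$, so the remaining triangles are detected by one matrix product of cost $O((N^2/B)^\omega)$. The choice $B=N^{2\omega/(\omega+1)}$ balances the two costs and gives the bound of~\cite{AYZ}.

For a general query, fix a witness $t$ and let $t_S$ be its projection on $S$. The three properties say that $S\mapsto\log(B/p(t_S))$ is, up to an additive constant, a polymatroid whose value on each atom is at most $\log N$. By the definition of the width, some plan is cheap for this polymatroid. We do not know which one, so we run every plan on the tuples that we can afford.

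To compute the weights, we enforce the three properties greedily. Whenever the weight of a tuple doubles, the tuple sends credit to its projections and to its joins with other tuples. It sends at most half as much as it has received. Hence the total credit, which also pays for the work, stays $O(B)$.

\section{Preliminaries}
\label{sec:prelims}

Let $\calV$ be the set of variables that occur in the atoms of~\eqref{eq:bcq}, let $k\defeq|\calV|\ge1$, and let $\calE$ be the family of variable sets of the atoms. Members of $\calE$ are called \emph{edges}. We write $ST$ for the union of two sets of variables. Logarithms have base $2$, and we assume $N\ge2$.

\subsection{Tuples and the Model of Computation}

A \emph{tuple} $u$ over $S\subseteq\calV$ assigns a value to each variable in $\vars(u)\defeq S$. We regard $u$ as a set of variable--value pairs. Thus $s\subseteq u$ means that $s$ is a projection of $u$, and $\emptyset$ is the empty tuple. The projection of $u$ on $T\subseteq S$ is $u_T$, and $u$ \emph{satisfies} a relation $R$ over $T$ if $u_T\in R$. Two tuples $u,v$ are \emph{compatible} if they agree on their common variables. In that case $u\cup v$ and $u\cap v$ are tuples over the union and the intersection of their variable sets.

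We use a RAM with $O(\log N)$-bit words, each data value occupying one word. A dictionary insertion or lookup with a key of $O(1)$ words counts as one step, in line with the constant-time membership tests of~\cite{AHS}. Hashing achieves this in expectation. Balanced search trees achieve $O(\log N)$ time per operation deterministically.

\subsection{Fast Matrix Multiplication}

Fix a rational $\omega\in[2,3]$ such that two $n\times n$ Boolean matrices can be multiplied in time $O(n^\omega)$, and let $\gamma\defeq\omega-2$. For $\ell,m,n\ge1$, an $\ell\times m$ matrix can be multiplied by an $m\times n$ matrix in time
\begin{equation}
O(\ell mn^\gamma+\ell m^\gamma n+\ell^\gamma mn).
\label{eq:rect}
\end{equation}
This is folklore: square blocks of side $d=\min(\ell,m,n)$ give $O(\ell mn/d^3)$ block products, for a total cost of $O(\ell mn\,d^{\gamma-1})$. The bound~\eqref{eq:rect} also covers writing down both matrices and reading their product.

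\subsection{The $\omega$-Submodular Width}

We recall the definition from~\cite[Section~4]{AHS}. A \emph{polymatroid} is a function $h:2^\calV\to\mathbb R$ with $h(\emptyset)=0$ that is monotone and submodular. The latter means $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$. It is \emph{edge-dominated} if $h(S)\le1$ for all $S\in\calE$. Put $h(X|G)\defeq h(GX)-h(G)$. For disjoint sets $X,Y,Z,G$, define
\begin{align*}
\mm_h(X;Y;Z|G)\defeq h(G)+\max\{&h(X|G)+h(Y|G)+\gamma h(Z|G),\\
&h(X|G)+\gamma h(Y|G)+h(Z|G),\\
&\gamma h(X|G)+h(Y|G)+h(Z|G)\}.
\end{align*}
All terms are non-negative, so
\begin{equation}
h(G),\ h(GX),\ h(GY),\ h(GZ)\ \le\ \mm_h(X;Y;Z|G).
\label{eq:mm-lower}
\end{equation}

A \emph{generalized variable elimination order} (GVEO) is an ordered partition $\sigma=(X_1,\dots,X_r)$ of $\calV$ into non-empty sets. Starting from $\calE_1\defeq\calE$, step $i$ of $\sigma$ defines
\[
\partial_i\defeq\{S\in\calE_i\mid S\cap X_i\ne\emptyset\},\qquad
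U_i\defeq\bigcup\partial_i,\qquad
\calE_{i+1}\defeq(\calE_i\setminus\partial_i)\cup\{U_i\setminus X_i\}.
\]
Note that $X_i\subseteq U_i$ and $\calE_{r+1}=\{\emptyset\}$.

To perform step $i$ by a matrix product, one chooses families $\calA_1,\calA_2$ with $\calA_1\cup\calA_2=\partial_i$ and a set $G\subseteq U_i\setminus X_i$ of group-by variables. The sets $A_j\defeq(\bigcup\calA_j)\setminus G$ must satisfy $A_1\cap A_2=X_i$. We call the resulting quadruple $(X,Y,Z,G)\defeq(X_i,\,A_1\setminus X_i,\,A_2\setminus X_i,\,G)$ a \emph{split} of step $i$. We use only two properties of a split: its four sets are disjoint with union $U_i$, and each edge of $\partial_i$ is contained in $GXY$ or in $GXZ$.

\begin{definition}[$\omega$-submodular width~\cite{AHS}]
\label{def:width}
The \emph{cost} of step $i$ under $h$ is the minimum of $h(U_i)$ and the values $\mm_h(X;Y;Z|G)$ over all splits of that step. Then
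\[
\osubw(Q)\defeq\max_{\substack{\text{edge-dominated}\\\text{polymatroid }h}}\ \ \min_{\text{GVEO }\sigma}\ \ \max_i\ \ (\text{cost of step $i$ of $\sigma$ under $h$}).
\]
\end{definition}

From now on, $w\defeq\osubw(Q)$. This constant is rational, being the maximum of a piecewise linear function with rational coefficients over a rational polytope. Also $w\ge1$: under the polymatroid that equals $1$ on all non-empty sets, every step costs at least $1$ by~\eqref{eq:mm-lower}.

\section{Algorithm for Answering Queries in $\omega$-Submodular Width Time}
\label{sec:algo}

\begin{theorem}
\label{thm:main}
Let $\omega\in[2,3]$ be rational, and suppose that $n\times n$ Boolean matrices can be multiplied in time $O(n^\omega)$. For every fixed Boolean conjunctive query $Q$, Algorithm~\ref{alg:main} answers $Q$ on a database of size $N$ in time
\[
O(N^{\osubw(Q)})\quad\text{if }\omega>2,\qquad\qquad O(N^{\osubw(Q)}\log N)\quad\text{if }\omega=2,
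\]
with unit-cost dictionary operations. With balanced search trees instead, it runs in time $O(N^{\osubw(Q)}\log^2N)$ in both cases.
\end{theorem}

We use the parameters
\begin{equation}
C\defeq2^{k+3},\qquad\kappa\defeq(2C)^2,\qquad K\defeq(\kappa^{k^2+1}N)^w.
\label{eq:params}
\end{equation}
Here $C$ and $\kappa$ are constants, and $N\le K=O(N^w)$. The algorithm computes weights once (Section~\ref{sec:weights}) and then runs variable elimination along every GVEO. Each step uses a scan of the stored tuples and some matrix products (Section~\ref{sec:mm}), and may compute only part of its true result. Section~\ref{sec:poly} provides, for each witness, a GVEO along which that witness survives.

\begin{algorithm}[ht]
\caption{Answering $Q$}
\label{alg:main}
\begin{algorithmic}[1]
\State $B\gets$ the least power of two that is at least $2\kappa K$
\State compute a weighting $p$ with budget $B$ \Comment{Lemma~\ref{lem:weights}}
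\For{each GVEO $(X_1,\dots,X_r)$}
  \State start from the input relations \Comment{relations over the same edge are always intersected}
  \For{$i=1,\dots,r$}
    \State $P\gets\{u_{U_i\setminus X_i}\mid u\text{ is a stored tuple over $U_i$ that satisfies all relations of }\partial_i\}$\label{line:scan}
    \State for each split of step $i$, add to $P$ the relation computed by Lemma~\ref{lem:mm}\label{line:mm}
    \State replace the relations of $\partial_i$ by $P$
  \EndFor
  \State \textbf{if} the remaining relation, which is over $\emptyset$, is non-empty \textbf{then return} true
\EndFor
\State \Return false
\end{algorithmic}
\end{algorithm}

\subsection{Computing the Weights}
\label{sec:weights}

\begin{definition}[Weighting]
Let $p$ map tuples to $\{1,2,4,\dots\}$, and call $u$ \emph{stored} if $p(u)>1$. We call $p$ a \emph{weighting with budget $B$} if:
\begin{enumerate}[(W1)]
\item $B/\kappa\le p(\emptyset)\le B$, and $p(u)\ge B/(\kappa N)$ for every input tuple $u$.
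\item For every tuple $s$ and every $T\supseteq\vars(s)$, the stored tuples $v\supseteq s$ over $T$ have total weight at most $\kappa\,p(s)$.
\item $p(u)\,p(v)\le\kappa\,p(u\cup v)\,p(u\cap v)$ for all compatible tuples $u,v$.
\end{enumerate}
\end{definition}

Taking $s=\emptyset$ in (W2) shows that the stored tuples have total weight $O(B)$, so there are $O(B)$ of them. Moreover,
\begin{equation}
s\subseteq v\quad\Longrightarrow\quad p(v)\le\kappa\,p(s).
\label{eq:mono}
\end{equation}
This follows from (W2) if $v$ is stored, and from $p(v)=1$ otherwise.

\begin{lemma}[Weighting Lemma]
\label{lem:weights}
For every integer $B$ with $N\le B\le N^{O(1)}$, Algorithm~\ref{alg:weights} computes the stored tuples of a weighting with budget $B$, together with their weights, in time $O(B)$.
\end{lemma}

In Algorithm~\ref{alg:weights}, each tuple $u$ has an integer \emph{credit} $\cred(u)$. To \emph{send} an amount to $u$ is to add it to $\cred(u)$. Nothing is deducted from the sender, so credits and weights never decrease. A \emph{round of $u$} is an iteration of the while-loop that picks $u$.

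\begin{algorithm}[ht]
\caption{Computing a weighting with budget $B$}
\label{alg:weights}
\begin{algorithmic}[1]
\State every tuple $u$ implicitly starts with $p(u)=1$ and $\cred(u)=0$
\State send $B$ to $\emptyset$, and send $\lceil B/N\rceil$ to each input tuple\label{line:seed}
\While{some tuple $u$ has $\cred(u)\ge2C\,p(u)$}
  \State $p(u)\gets2p(u)$
  \State send $p(u)$ to every $s\subseteq u$\label{line:down}
  \For{each $T\subseteq\calV$}
    \State $s\gets u_{T\cap\vars(u)}$;\quad $\nu\gets\cred(s)$ \Comment{$\nu>0$ by line~\ref{line:down}}
    \For{each stored $v\supseteq s$ over $T$ with $p(u)p(v)\ge\nu$}\label{line:partners}
      \State send $\lfloor p(u)p(v)/\nu\rfloor$ to $u\cup v$\label{line:up}
    \EndFor
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}
Each stored tuple $v$ sent its current weight to all of its projections in its latest round. Hence, except while a doubling is waiting for line~\ref{line:down} to finish,
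\begin{equation}
\sum_{\text{stored }v\supseteq s\text{ over }T}p(v)\ \le\ \cred(s)\qquad\text{for all $s$ and all $T\supseteq\vars(s)$}.
\label{eq:inv}
\end{equation}

\emph{The total credit is at most $6B$.}
Consider a round of $u$. Line~\ref{line:down} sends at most $2^kp(u)$ in total. By~\eqref{eq:inv}, line~\ref{line:up} sends at most $p(u)$ for each $T$. So the round sends at most $2^{k+1}p(u)$. The weight doubles from one round of $u$ to the next, and the loop condition ensures $C\,p(u)\le\cred(u)$ once $u$ is stored. Therefore all rounds of $u$ so far have together sent at most
\[
2^{k+2}p(u)\ \le\ 2^{k+2}\,\cred(u)/C\ =\ \cred(u)/2.
\]
Line~\ref{line:seed} sends at most $2B+N\le3B$. After any round, the total credit $\Sigma$ thus satisfies $\Sigma\le3B+\Sigma/2$, that is, $\Sigma\le6B$.

\emph{Runtime.}
Every amount sent is a positive integer, and every round sends something. So there are at most $6B$ sends and at most $6B$ rounds. We keep the credited tuples in a dictionary and those that satisfy the loop condition in a queue. For each $s$, $T$, and $q\in\{2,4,\dots\}$, we also keep the list of tuples $v\supseteq s$ over $T$ with $p(v)\ge q$. A doubling appends $u$ to at most $2^k$ lists. The tuples required in line~\ref{line:partners} form exactly one list, whose $q$ is the least power of two that is at least $\max(2,\nu/p(u))$. A table of size $O(B)$ performs this rounding. The algorithm therefore spends constant time per round and per send.

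\emph{The three properties.}
At termination, every tuple $u$ satisfies
\begin{equation}
\cred(u)+1\le2C\,p(u).
\label{eq:stop}
\end{equation}
With line~\ref{line:seed}, this gives the lower bounds in (W1). The upper bound holds since $p(\emptyset)\le\max(1,6B/C)\le B$. Together with~\eqref{eq:inv}, inequality~\eqref{eq:stop} also gives (W2), and hence~\eqref{eq:mono}.

For (W3), suppose first that one of the tuples, say $u$, is not stored. Then $p(u)=1\le p(u\cup v)$, and $p(v)\le\kappa\,p(u\cap v)$ by~\eqref{eq:mono}. Now suppose that both are stored. By symmetry, assume that the last round of $u$ is not earlier than the last round of $v$. In that round both weights have their final values, and $T=\vars(v)$ gives $s=u\cap v$. The tuple $u\cup v$ receives $\lfloor p(u)p(v)/\nu\rfloor$, which is $0$ if $v$ is skipped. Since $\nu$ is at most the final credit of $u\cap v$, inequality~\eqref{eq:stop} yields
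\[
p(u)p(v)\ \le\ \bigl(\cred(u\cup v)+1\bigr)\,\cred(u\cap v)\ \le\ (2C)^2\,p(u\cup v)\,p(u\cap v).\qedhere
\]
\end{proof}

\subsection{From Weights to Polymatroids}
\label{sec:poly}

Let $p$ be the weighting computed in Algorithm~\ref{alg:main}. By (W1) and the choice of $B$, we have $p(\emptyset)\ge2K$.

\begin{definition}[Cheap tuple]
Let $(X,Y,Z,G)$ be a split. A triple $(a,b,c)$ is \emph{affordable} for a tuple $g$ over $G$ if
\[
\max(abc^\gamma,\ ab^\gamma c,\ a^\gamma bc)\le p(g).
\]
A tuple $u$ over $GXYZ$ is \emph{cheap} for the split if $u_G,u_{GX},u_{GY},u_{GZ}$ are all stored and the triple
\begin{equation}
(a,b,c)=\left(\frac{p(u_G)}{p(u_{GX})},\ \frac{p(u_G)}{p(u_{GY})},\ \frac{p(u_G)}{p(u_{GZ})}\right)
\label{eq:ratios}
\end{equation}
is affordable for $u_G$.
\end{definition}

\begin{lemma}[Every witness has a plan]
\label{lem:plan}
For every witness $t$, there is a GVEO such that, at each step $i$, the tuple $t_{U_i}$ is stored or is cheap for some split of step $i$.
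\end{lemma}

\begin{proof}
Let $\varphi(S)\defeq|S|\,(2k-|S|)$, so that $0\le\varphi(S)\le k^2$, and define
\begin{equation}
h(S)\defeq\log\frac{p(\emptyset)}{p(t_S)}+\varphi(S)\log\kappa.
\label{eq:h}
\end{equation}
We check that $h$ is a polymatroid. Clearly $h(\emptyset)=0$. If $S\subsetneq T$, then $\varphi(T)-\varphi(S)\ge1$, so~\eqref{eq:mono} gives $h(S)\le h(T)$. Submodularity is trivial for nested sets. For other sets $S,T$,
\[
\varphi(S)+\varphi(T)-\varphi(S\cup T)-\varphi(S\cap T)=2\,|S\setminus T|\,|T\setminus S|\ge1,
\]
so submodularity follows from (W3) applied to $t_S$ and $t_T$.

If $S\in\calE$, then $t_S$ is an input tuple, and (W1) gives $h(S)\le\Lambda\defeq\log(\kappa^{k^2+1}N)$. Thus $h/\Lambda$ is edge-dominated. Costs scale linearly with the polymatroid, so Definition~\ref{def:width} provides a GVEO in which every step costs at most $w\Lambda=\log K$ under $h$.

Observe that $h(S)\le\log K$ implies $p(t_S)\ge p(\emptyset)/K\ge2$, so that $t_S$ is stored. This settles each step with $h(U_i)\le\log K$. Every other step has a split with $\mm_h(X;Y;Z|G)\le\log K$. By~\eqref{eq:mm-lower}, the tuples $t_G,t_{GX},t_{GY},t_{GZ}$ are then stored. Let $a,b,c$ be the ratios~\eqref{eq:ratios} for $u=t_{U_i}$. Since $\varphi$ is non-negative and monotone,
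\[
h(G)\ge\log\frac{p(\emptyset)}{p(t_G)},\qquad h(X|G)\ge\log a,\qquad h(Y|G)\ge\log b,\qquad h(Z|G)\ge\log c.
\]
Substituting these into $\mm_h(X;Y;Z|G)\le\log K$ gives
\[
\max(abc^\gamma,\ ab^\gamma c,\ a^\gamma bc)\ \le\ K\,p(t_G)/p(\emptyset)\ \le\ p(t_G).\qedhere
\]
\end{proof}

\subsection{Performing the Matrix Multiplications}
\label{sec:mm}

Suppose that we are given a relation, stored in a dictionary, for each edge of $\partial_i$. Call a tuple over $U_i$ \emph{valid} if it satisfies all of these relations.

\begin{lemma}[Multiplying over cheap tuples]
\label{lem:mm}
For each split $(X,Y,Z,G)$ of step $i$, we can compute a relation over $GYZ$ that contains only projections of valid tuples, and contains the projection of every valid tuple that is cheap for the split. This takes time $O(B)$ if $\omega>2$, and $O(B\log N)$ if $\omega=2$.
\end{lemma}

\begin{proof}
For each stored tuple $g$ over $G$, form the buckets
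\[
\calX_a\defeq\{x\text{ over }X\mid g\cup x\text{ is stored and }p(g)/p(g\cup x)=a\},
\]
and likewise $\calY_b$ and $\calZ_c$. One pass over the stored tuples builds the buckets for all $g$. By~\eqref{eq:mono}, the indices $a,b,c$ range over the powers of two in $[1/\kappa,\,p(g)]$. By (W2),
\begin{equation}
\sum_a\frac{|\calX_a|}{a}\le\kappa,\qquad\sum_b\frac{|\calY_b|}{b}\le\kappa,\qquad\sum_c\frac{|\calZ_c|}{c}\le\kappa.
\label{eq:buckets}
\end{equation}

For each triple $(a,b,c)$ that is affordable for $g$ and has three non-empty buckets, multiply two Boolean matrices. The first is indexed by $\calY_b\times\calX_a$. Its entry at $(y,x)$ records whether $g\cup x\cup y$ satisfies all given relations whose variables lie in $GXY$. The second is indexed by $\calX_a\times\calZ_c$ and is defined in the same way for $GXZ$. Output $g\cup y\cup z$ for each non-zero entry $(y,z)$ of the product. Every edge of $\partial_i$ lies in $GXY$ or $GXZ$, so this entry is non-zero exactly when $g\cup x\cup y\cup z$ is valid for some $x\in\calX_a$. Both claims about the output follow.

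For the runtime, fix $g$. Listing the triples takes time $O(\log^3(\kappa\,p(g)))=O(p(g))$. By~\eqref{eq:rect} and symmetry, it remains to bound the sum of $|\calX_a|\,|\calY_b|\,|\calZ_c|^\gamma$ over the affordable triples. For fixed $a,b$, each affordable $c$ has $c^\gamma\le p(g)/(ab)$. The sum of these numbers $c^\gamma$ is therefore at most $L\,p(g)/(ab)$, where
\begin{itemize}[leftmargin=*]
\item $L=1/(1-2^{-\gamma})=O(1)$ if $\gamma>0$, because the sum is geometric;
\item $L=O(\log N)$ if $\gamma=0$, because the sum has $O(\log N)$ terms.
\end{itemize}
Using~\eqref{eq:buckets}, and in particular $|\calZ_c|^\gamma\le\kappa\,c^\gamma$, we get
\[
\sum_{\text{affordable }(a,b,c)}|\calX_a|\,|\calY_b|\,|\calZ_c|^\gamma
\ \le\ \kappa L\,p(g)\sum_{a,b}\frac{|\calX_a|}{a}\cdot\frac{|\calY_b|}{b}
\ \le\ \kappa^3L\,p(g).
\]
The stored tuples $g$ have total weight $O(B)$, so the total time is $O(LB)$.
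\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Soundness.} In step $i$, the relation $P$ contains only projections of valid tuples, and no relation outside $\partial_i$ involves $X_i$. So an assignment to the remaining variables that satisfies all relations after the step extends to one that satisfies all relations before it. If the algorithm returns true, the empty tuple thus extends, step by step, to a witness.

\emph{Completeness.} Let $t$ be a witness, and consider the GVEO given by Lemma~\ref{lem:plan}. If $t$ satisfies all relations before step $i$, then $t_{U_i}$ is valid. It is also stored or cheap, so line~\ref{line:scan} or line~\ref{line:mm} of Algorithm~\ref{alg:main} puts $t_{U_i\setminus X_i}$ into $P$. By induction, $t$ satisfies the final relation, and the algorithm returns true.

\emph{Runtime.} We have $N\le B=O(N^w)$. Because $w$ and $\gamma$ are rational constants, computing $B$ and testing affordability need only integer arithmetic. The numbers of GVEOs, steps, and splits depend only on $Q$. Lemma~\ref{lem:weights} and each scan in line~\ref{line:scan} take time $O(B)$. Lemma~\ref{lem:mm} takes time $O(B)$ if $\omega>2$ and $O(B\log N)$ if $\omega=2$. Uniting and intersecting relations takes time linear in their sizes, which obey the same bounds. Balanced search trees multiply the total by $O(\log N)$.
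\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Abo Khamis, Hu, and Suciu~\cite{AHS}, to whom the width, the theorem, and the elimination plans are due. Lemma~\ref{lem:mm} adapts their method of giving each group-by tuple a share of the budget and bucketing values by conditional probability. They bound each of $O(\log^2N)$ products by the whole share, whereas we sum the costs using~\eqref{eq:buckets}.

The use of measures on tuples comes from PANDAExpress, by Abo Khamis, Ngo, and Suciu~\cite{Express}. That algorithm takes marginals and conditional products of sub-probability measures and truncates them at $1/B$. Lines~\ref{line:down} and~\ref{line:up} of Algorithm~\ref{alg:weights} are unnormalized forms of these operations. In~\cite{Express}, a proof sequence dictates which operation to apply, and the computation branches. Here all operations are applied to a single weighting until it is stable. The accounting resembles that of the push procedure for approximate PageRank by Andersen, Chung, and Lang~\cite{ACL}, in which a vertex passes on only a fraction of the mass it receives.

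Reading a polymatroid off the data and then invoking the definition of the width goes back to Marx~\cite{Marx}. So does the addition of a concave function of $|S|$ to repair approximate submodularity, as in~\eqref{eq:h}. Berkholz and Schweikardt~\cite{BS} and Abo Khamis and Chen~\cite{Jaguar,Guanaco} develop this primal approach. These algorithms partition the instance and associate a polymatroid with each part, at the price of an $\epsilon$ or more in the exponent. They do not use matrix multiplication, which~\cite{Guanaco} suggests as a direction for further work. Our polymatroid belongs to a single witness and appears only in the analysis, and its error costs only a constant factor in time.

Bringmann and Gorbachev~\cite{BG} remove logarithmic factors in a related setting. For graph queries, they attain the m-width, which can exceed the submodular width.

\section{Conclusion}
\label{sec:conclusion}

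Answering a Boolean query in $\omega$-submodular width time requires only a weighting of partial tuples, one application of the definition of the width per witness, and bucketed matrix products. The result covers combinatorial algorithms as well. Since $\osubw(Q)\le\subw(Q)$~\cite{AHS}, taking $\omega=3$ with schoolbook multiplication answers every fixed Boolean query in time $O(N^{\subw(Q)})$, given unit-cost dictionaries.

We have not tried to optimize the constants, which grow quickly with the number of variables. A witness may also be found by several plans, so the algorithm does not count witnesses. It would be interesting to know whether the weights can be used to assign each witness to exactly one plan.

\end{document}
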